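\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large A short proof of the well-posedness of an algebraic Riccati equation by Perron's method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. Let $V\subset H\subset V'$ be a variational triplet, let $A\in L(V,V')$ be coercive, and let $\Gamma$ and $F$ be nonnegative self-adjoint operators on $H$, with $\Gamma$ bounded and $F$ Hilbert-Schmidt. We give a short proof that $A^{\ast}P+PA+P\Gamma P=F$ has exactly one nonnegative self-adjoint solution which is Hilbert-Schmidt from $H$ to $V$ and from $V'$ to $H$. This contains the main theorem of a recent paper by G. Marinoschi. Existence holds because a subsolution which is not a solution can be increased by an operator of rank one. Uniqueness follows from a convexity inequality at a single vector. The same proof treats the case $A\geq 0$, provided that $A+I$ and $\Gamma$ are coercive, $V$ is compact in $H$, and $F=C_1^{\ast}C_1$ with $C_1$ injective and Hilbert-Schmidt.

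\section{Introduction}

In the $H^{\infty}$-control problem for the system
\[
y'(t)+Ay(t)=B_1w(t)+B_2u(t),\qquad z(t)=C_1y(t),
\]
one looks for a stabilizing control $u$ which keeps the $L^2$-gain from the disturbance $w$ to the output $z$ below a given level $\gamma>0$. The natural candidate is the feedback $u=-B_2^{\ast}Py$, where $P=P^{\ast}\geq 0$ solves
\begin{equation}
A^{\ast}P+PA+P\Gamma P=F \label{R}
\end{equation}
with
\begin{equation}
\Gamma=B_2B_2^{\ast}-\gamma^{-2}B_1B_1^{\ast},\qquad F=C_1^{\ast}C_1. \label{data}
\end{equation}
The main result of Marinoschi \cite[Theorem 2.1]{M1} states that (\ref{R}) has a unique nonnegative solution in a space $\mathcal{V}$ of regular Hilbert-Schmidt operators, when $A$ is coercive and $\Gamma$, $F$ are nonnegative and Hilbert-Schmidt. A companion result \cite[Theorem 3.1]{M1} concerns $A\geq 0$. Both are the starting point of \cite{M2}. Our purpose is to prove them in a simpler way.

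The Hilbert-Schmidt setting goes back to Temam \cite{Temam}. For $\Gamma=I$, equation (\ref{R}) is solved in Barbu \cite[Chapter II, 3.3]{Barbu}; see \cite[Section 3]{EEM} for an extension. There one inverts the Lyapunov operator $P\mapsto A^{\ast}P+PA$, replaces the monotone map $P\mapsto P^2$ by its Yosida approximation, applies the contraction principle and passes to the limit. The proof in \cite{M1} follows this scheme. It relies on the monotonicity of $P\mapsto P\Gamma P$ on nonnegative operators, which fails for general $\Gamma\geq 0$ (see Remark \ref{rem}).

For general $\Gamma\geq 0$ the classical route is linear-quadratic control theory (see \cite{Lions} and \cite[Chapter 6]{CZ}). It obtains a bounded solution from the optimal cost, and uniqueness from the stability of the closed-loop semigroup. Membership in $\mathcal{V}$ then requires a further argument with the Lyapunov equation. Other routes use the Riccati differential equation or a sequence of linear operator equations (see \cite{Kleinman}, \cite{DGJ} and, recently, \cite{Reis}), or invariant subspaces of the Hamiltonian operator (see \cite{Wyss}).

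The proof given here involves no evolution equation, Lyapunov equation, fixed point or approximating problem. We maximize a linear functional over the convex set of subsolutions of (\ref{R}), working in $\mathcal{V}$ from the start. One algebraic identity shows that the maximizer is a solution, and one convexity inequality shows that there is no other.

The ideas have the following sources. The plan is Perron's method, as applied to Hamilton-Jacobi equations by Ishii \cite{Ishii1}. The use of convexity together with a strict subsolution is modelled on his uniqueness proof \cite{Ishii2}. For matrices, the extremal position of solutions of the Riccati equation among those of the Riccati inequality goes back to Willems \cite{Willems}, and maximizing a trace over the latter is a familiar device, see e.g. \cite{AE}. Our rank-one correction is a step of the RADI algorithm of Benner, Bujanovi\'c, K\"urschner and Saak \cite{RADI}, applied to a rank-one part of the residual. Testing with eigenvectors of the unknown operator is also done in \cite{EEM} and \cite{M1}. What we contribute is the combination of these ideas into a direct proof.

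After the preliminaries, we prove the coercive case in Theorem \ref{T1}. It contains \cite[Theorem 2.1]{M1}, whose additional assumptions that $\Gamma$ is Hilbert-Schmidt and that $V$ is compact in $H$ are not needed. Theorem \ref{T2} deals with the noncoercive case and contains \cite[Theorem 3.1]{M1}. The last section gives an example for each case.

\subsection{Preliminaries}

Let $V\subset H\subset V'$ be real separable Hilbert spaces with dense continuous injections, and let $\|y\|_H\leq\kappa\|y\|_V$ for $y\in V$. We write $(\cdot,\cdot)$ for the scalar product of $H$, $\langle\cdot,\cdot\rangle$ for the pairing of $V'$ with $V$, and $\|T\|$ for the operator norm. Self-adjointness and inequalities between operators on $H$ refer to $(\cdot,\cdot)$.

The Hilbert-Schmidt operators from $H_1$ to $H_2$ form a Hilbert space $(H_1,H_2)_{H.S.}$, with squared norm $\sum_j\|Te_j\|_{H_2}^2$ for any orthonormal basis $\{e_j\}$ of $H_1$. This norm dominates $\|T\|$. Such operators are compact, and their duals are Hilbert-Schmidt. As in \cite{M1}, we put
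\[
\mathcal{H}=(H,H)_{H.S.},\qquad \mathcal{V}=(V',H)_{H.S.}\cap(H,V)_{H.S.}.
\]
We shall use three textbook facts.

\smallskip
(a) A compact self-adjoint operator on $H$ has an orthonormal basis of eigenvectors.

(b) A continuous linear functional attains its maximum on any nonempty, closed, bounded and convex subset of a Hilbert space.

(c) (Lax-Milgram) Let $b$ be a continuous bilinear form on $V$ with $b(y,y)\geq\omega\|y\|_V^2$, $\omega>0$. For each $f\in V'$ there is $v\in V$ such that $b(y,v)=\langle f,y\rangle$ for all $y\in V$.
\smallskip

Let $\mathcal{S}$ be the closed subspace of $(H,V)_{H.S.}$ formed by the operators which are self-adjoint on $H$. If $P\in\mathcal{S}$, then its dual belongs to $(V',H)_{H.S.}$ and extends $P$. Thus $\mathcal{S}$ is exactly the set of self-adjoint elements of $\mathcal{V}$, and $(Pf,y)=\langle f,Py\rangle$ for $f\in V'$, $y\in H$.

Let $A\in L(V,V')$ and let $\Gamma,F\in L(H,H)$ be self-adjoint. For $P\in\mathcal{S}$, equation (\ref{R}) is an equality in $L(V,V')$. It says that the continuous symmetric bilinear form
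\begin{equation}
r(y,z)=(Fy,z)-\langle Ay,Pz\rangle-\langle Az,Py\rangle-(\Gamma Py,Pz),\qquad y,z\in V, \label{r}
\end{equation}
vanishes. We have $r(y,y)=-h(y,Py)$, where
\begin{equation}
h(y,p)=2\langle Ay,p\rangle+(\Gamma p,p)-(Fy,y),\qquad y,p\in V. \label{h}
\end{equation}
By polarization, (\ref{R}) is therefore equivalent to
\begin{equation}
h(y,Py)=0\quad\text{for all }y\in V. \label{HJ}
\end{equation}
If $\Gamma\geq 0$, then $p\mapsto h(y,p)$ is convex and continuous on $V$.

\section{The coercive case}

In this section $A\in L(V,V')$ satisfies, for some $\omega>0$,
\begin{equation}
\langle Ay,y\rangle\geq\omega\|y\|_V^2\quad\text{for all }y\in V. \label{coer}
\end{equation}

\begin{theorem}\label{T1}
Assume (\ref{coer}), and let $F\in\mathcal{H}$ and $\Gamma\in L(H,H)$ be self-adjoint and nonnegative. Then (\ref{R}) has exactly one solution $P\in\mathcal{V}$ with $P=P^{\ast}\geq 0$.
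\end{theorem}

\noindent\textbf{Proof.} We introduce the set of nonnegative subsolutions
\[
\mathcal{K}=\{P\in\mathcal{S};\ P\geq 0,\ h(y,Py)\leq 0\text{ for all }y\in V\}
\]
and proceed in three steps.

\medskip
\noindent\textbf{Step 1.} \emph{Choice of a maximal subsolution.} The set $\mathcal{K}$ contains $0$. It is closed and convex, because $P\mapsto Py$ is linear and continuous from $\mathcal{S}$ to $V$, and $h(y,\cdot)$ is convex and continuous.

To see that it is bounded, let $P\in\mathcal{K}$ and take, by (a), an orthonormal basis $\{\varphi_j\}$ of $H$ with $P\varphi_j=\mu_j\varphi_j$, $\mu_j\geq 0$. If $\mu_j>0$, then $\varphi_j=\mu_j^{-1}P\varphi_j\in V$, and $h(\varphi_j,P\varphi_j)\leq 0$ reads
\begin{equation}
2\mu_j\langle A\varphi_j,\varphi_j\rangle+\mu_j^2(\Gamma\varphi_j,\varphi_j)\leq(F\varphi_j,\varphi_j). \label{eig}
\end{equation}
Hence $2\omega\mu_j\|\varphi_j\|_V^2\leq\kappa\|F\varphi_j\|_H\|\varphi_j\|_V$, that is, $2\omega\|P\varphi_j\|_V\leq\kappa\|F\varphi_j\|_H$. The last inequality is trivial if $\mu_j=0$. Squaring and summing, we get $2\omega\|P\|_{\mathcal{S}}\leq\kappa\|F\|_{\mathcal{H}}$.

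Now fix an orthonormal basis $\{e_j\}_{j\geq 1}$ of $H$. By (b), the continuous linear functional
\[
\tau(Q)=\sum_j2^{-j}(Qe_j,e_j),\qquad Q\in\mathcal{S},
\]
attains its maximum over $\mathcal{K}$ at some $P$.

\medskip
\noindent\textbf{Step 2.} \emph{The maximizer $P$ is a solution.} The form $r$ in (\ref{r}) is nonnegative, since $P\in\mathcal{K}$. Suppose that $r\neq 0$, and choose $y_0\in V$ with $r(y_0,y_0)=1$. Let $c=1+\|\Gamma P\|$. The form $b(y,v)=\langle Ay,v\rangle+(\Gamma Py,v)+c(y,v)$ satisfies
\begin{equation}
b(y,y)\geq\langle Ay,y\rangle+\|y\|_H^2\geq\omega\|y\|_V^2. \label{b}
\end{equation}
By (c), there is $v\in V$ such that
\begin{equation}
\langle Ay,v\rangle+(\Gamma Py,v)+c(y,v)=r(y,y_0)\quad\text{for all }y\in V. \label{v}
\end{equation}
Taking $y=y_0$ shows that $v\neq 0$. Define
\[
\widetilde{P}y=Py+t(y,v)v,\qquad t=\frac{2c}{1+(\Gamma v,v)}>0.
\]
Then $\widetilde{P}\in\mathcal{S}$, $\widetilde{P}\geq 0$ and $\tau(\widetilde{P})>\tau(P)$. Given $y\in V$, put $a=t(y,v)$, so that $\widetilde{P}y=Py+av$ and $2c(y,v)=a\,(1+(\Gamma v,v))$. Using (\ref{v}) we obtain
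\begin{align*}
h(y,\widetilde{P}y)&=h(y,Py)+2a\big[\langle Ay,v\rangle+(\Gamma Py,v)\big]+a^2(\Gamma v,v)\\
&=-r(y,y)+2a\,r(y,y_0)-2ac(y,v)+a^2(\Gamma v,v)\\
&=-r(y,y)+2a\,r(y,y_0)-a^2\\
&=-r(y-ay_0,\,y-ay_0)\leq 0.
\end{align*}
Thus $\widetilde{P}\in\mathcal{K}$, which contradicts the choice of $P$. Hence $r=0$, and $P$ solves (\ref{R}).

\medskip
\noindent\textbf{Step 3.} \emph{Uniqueness.} For $\varepsilon>0$ we have $h(y,-\varepsilon y)\leq-\varepsilon(2\omega-\varepsilon\kappa^2\|\Gamma\|)\|y\|_V^2$. So we can fix $\varepsilon>0$ such that
\begin{equation}
h(y,-\varepsilon y)<0\quad\text{for all }y\in V,\ y\neq 0. \label{strict}
\end{equation}
Let $P,Q\in\mathcal{S}$ be nonnegative solutions. By symmetry, it suffices to show that $P\leq Q$. If this fails, then by (a) the compact self-adjoint operator $T(P-Q)T$, where $T=(Q+\varepsilon I)^{-1/2}$, has an eigenvector $z$ with an eigenvalue $s>0$. The vector $y=Tz\neq 0$ satisfies
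\[
(P-Q)y=s(Q+\varepsilon I)y.
\]
Since $P$ and $Q$ take values in $V$, this shows that $y\in V$. It also gives
\[
Qy=\frac{1}{1+s}\,Py+\frac{s}{1+s}\,(-\varepsilon y).
\]
By the convexity of $h(y,\cdot)$, together with (\ref{HJ}) and (\ref{strict}),
\[
0=h(y,Qy)\leq\frac{1}{1+s}\,h(y,Py)+\frac{s}{1+s}\,h(y,-\varepsilon y)<0,
\]
a contradiction.\hfill$\square$

\begin{corollary}\label{C}
Assume (\ref{coer}). Let $U,W,Z$ be Hilbert spaces, and let $B_1\in L(W,H)$, $B_2\in L(U,H)$, $C_1\in(H,Z)_{H.S.}$ and $\gamma>0$, with $B_2B_2^{\ast}\geq\gamma^{-2}B_1B_1^{\ast}$. Then (\ref{R})--(\ref{data}) has exactly one nonnegative self-adjoint solution in $\mathcal{V}$.
\end{corollary}

Indeed, $F=C_1^{\ast}C_1$ is nonnegative, and it lies in $\mathcal{H}$ because $\|Fy\|_H\leq\|C_1\|\|C_1y\|_Z$.

\begin{remark}\label{rem}\rm
The condition $P\geq 0$ is needed for uniqueness, as the scalar equation $2p+p^2=3$ shows. Also, the convexity used above cannot be replaced by the monotonicity of $P\mapsto P\Gamma P$ asserted in Step 2 of the proof of \cite[Theorem 2.1]{M1}. The nonnegative matrices
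\[
\Gamma=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
P=\begin{pmatrix}2&-2\\-2&10\end{pmatrix},\qquad
Q=\begin{pmatrix}1&-3\\-3&9\end{pmatrix}
\]
give $(P\Gamma P-Q\Gamma Q,P-Q)_{\mathcal{H}}=-4$.
\end{remark}

\section{The noncoercive case}

We now let $A\in L(V,V')$ satisfy, for some $\omega>0$,
\begin{equation}
\langle Ay,y\rangle\geq 0,\qquad\langle Ay,y\rangle+\|y\|_H^2\geq\omega\|y\|_V^2\quad\text{for all }y\in V. \label{G}
\end{equation}

\begin{theorem}\label{T2}
Assume (\ref{G}) and that the injection $V\subset H$ is compact. Let $\Gamma\in L(H,H)$ be self-adjoint with $\Gamma\geq g_0I$, $g_0>0$. Let $F=C_1^{\ast}C_1$, where $C_1\in(H,Z)_{H.S.}$ for some Hilbert space $Z$ and $\ker C_1=\{0\}$. Then (\ref{R}) has exactly one solution $P\in\mathcal{V}$ with $P=P^{\ast}\geq 0$. Moreover, $(Py,y)>0$ for all $y\in V$, $y\neq 0$.
\end{theorem}

\noindent\textbf{Proof.} In the proof of Theorem \ref{T1}, coercivity served only to obtain (\ref{b}), the boundedness of $\mathcal{K}$, and (\ref{strict}). The first of these follows from (\ref{G}), and we check the other two.

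For $P\in\mathcal{K}$ and $\mu_j>0$, inequality (\ref{eig}) gives
\[
2\mu_j\langle A\varphi_j,\varphi_j\rangle+g_0\mu_j^2\leq\|C_1\varphi_j\|_Z^2,
\]
where both terms on the left are nonnegative. Hence $\mu_j\leq M:=g_0^{-1/2}\|C_1\|$ and
\[
\omega\|P\varphi_j\|_V^2\leq\mu_j^2\langle A\varphi_j,\varphi_j\rangle+\mu_j^2\leq\Big(\frac{M}{2}+\frac{1}{g_0}\Big)\|C_1\varphi_j\|_Z^2.
\]
Summing over $j$ shows that $\mathcal{K}$ is bounded in $\mathcal{S}$.

If (\ref{strict}) failed for every $\varepsilon=1/n$, there would be $y_n\in V$ with $\|y_n\|_H=1$ and
\[
\frac{2}{n}\langle Ay_n,y_n\rangle+\|C_1y_n\|_Z^2\leq\frac{\|\Gamma\|}{n^2}.
\]
By (\ref{G}), the sequence $\{y_n\}$ would be bounded in $V$ and $C_1y_n\to 0$. A subsequence would then converge in $H$ to a unit vector of $\ker C_1$, which is impossible. So Steps 1--3 give existence and uniqueness.

Finally, if $y\in V$ and $(Py,y)=0$, then $Py=0$ because $P\geq 0$. By (\ref{HJ}) we get $C_1y=0$, so $y=0$.\hfill$\square$

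\medskip
Theorem 3.1 of \cite{M1} does not list the second inequality in (\ref{G}), but it is nevertheless a particular case of Theorem \ref{T2}. It assumes both $\Gamma\in\mathcal{H}$ and $\Gamma\geq g_0I$, which forces $g_0^2\dim H\leq\|\Gamma\|_{\mathcal{H}}^2<\infty$. Then $V=H$ with equivalent norms, and the second inequality in (\ref{G}) follows from the first.

\section{Examples}

For the coercive case we take the Hardy operator considered in \cite{M1}. Let $\Omega\subset\mathbb{R}^3$ be a bounded domain containing $0$, let $H=L^2(\Omega)$, and let $V=H_0^1(\Omega)$ with the norm $\|\nabla y\|_{L^2}$. For $0\leq\lambda<1/4$ put
\[
\langle Ay,z\rangle=\int_\Omega\Big(\nabla y\cdot\nabla z-\lambda\frac{yz}{|x|^2}\Big)dx.
\]
By Hardy's inequality $\int_\Omega|x|^{-2}y^2\,dx\leq 4\|y\|_V^2$, the operator $A$ is continuous and satisfies (\ref{coer}) with $\omega=1-4\lambda$. Choose $B_1=C_1=(-\Delta)^{-1}$ and $B_2=I$. The Dirichlet eigenvalues of $-\Delta$ satisfy $\nu_j\geq c_\Omega j^{2/3}$ with $c_\Omega>0$ (see \cite{LY}), so $C_1\in\mathcal{H}$. Moreover, $\Gamma=I-\gamma^{-2}(-\Delta)^{-2}\geq 0$ whenever $\gamma\geq 1/\nu_1$. Corollary \ref{C} applies for all these $\gamma$, although $\Gamma\notin\mathcal{H}$.

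For the noncoercive case, let $H=L^2(0,1)$, $V=H^1(0,1)$ and $\langle Ay,z\rangle=\int_0^1y'z'\,dx$. Then (\ref{G}) holds and (\ref{coer}) does not. The operator $C_1=(I+A)^{-1}$ is injective and Hilbert-Schmidt on $H$, its eigenvalues being $(1+\pi^2j^2)^{-1}$, $j\geq 0$. Hence Theorem \ref{T2} applies for every bounded self-adjoint $\Gamma\geq g_0I$ with $g_0>0$.

\end{document}
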